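# On the Dynamics and the Basins of Attraction of Nonlinear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the parallel dynamics of Hopfield networks with $n$ neurons, $m\sim\alpha n$ random patterns, and a centered synaptic function $G$ whose variation grows at most polynomially. We prove that such a network is dynamically equivalent to a Hebbian network with independent Gaussian synaptic noise and one additional pattern, the product of all the others. This means that any fixed number of states, even states chosen with knowledge of the synapses, can produce asymptotically the same statistics of potentials in both networks. We deduce that the networks have asymptotically the same margin of long term attraction. This margin is the smallest perturbation of the thresholds that can prevent retrieval forever from some cue in a given ball. The additional pattern is negligible for absolutely continuous $G$, in agreement with Sompolinsky's replica prediction, but it cannot be omitted in general. Finally, let $N$ be standard normal and $E(NG(N))>0$. We show that the largest load at which all cues in a small ball of linear radius are corrected up to a fraction $\delta$ of errors is $(1+o(1))\,q_G/(2\log(1/\delta))$ as $\delta\to0$, where $q_G=E(NG(N))^2/\mathrm{Var}\,G(N)$.

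## 1 Introduction

A state of a network of $n$ binary neurons is a vector $\sigma\in\{-1,+1\}^n$. A symmetric matrix $W$ with zero diagonal defines the parallel dynamics

$$\sigma(t+1)=\mathsf T_W\,\sigma(t):=\mathrm{Sgn}(W\sigma(t)),\tag{1.1}$$

in which a neuron with zero potential keeps its value. The patterns $\xi^{(1)},\dots,\xi^{(m)}$ to be memorized consist of independent fair signs. Let $S_m$ denote a sum of $m$ independent fair signs divided by $\sqrt m$. The nonlinear network with synaptic function $G$ has the weights

$$w_{ij}:=\frac{\sqrt m}{n}\Big(G\Big(\frac1{\sqrt m}\sum_{r=1}^m\xi_i^{(r)}\xi_j^{(r)}\Big)-E\,G(S_m)\Big),\qquad i\ne j.\tag{1.2}$$

The centering term vanishes for odd $G$. In all our results on (1.2) we assume that

$$m/n\to\alpha\in(0,\infty),\qquad\text{the variation of $G$ on $[-x,x]$ is at most } C(1+x)^C.\tag{1.3}$$

This covers Hebb's rule $G(x)=x$ [1], the clipped rule $G=\mathrm{Sgn}$, all Lipschitz functions, and all monotone functions of polynomial growth. With $N$ standard normal, put

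$$a:=E(NG(N)),\qquad b:=\big(\mathrm{Var}\,G(N)-a^2\big)^{1/2},\qquad q_G:=\frac{a^2}{a^2+b^2}\quad(a\neq0).$$

Mazza [2] studied *direct attraction*, where a given pattern has to be a fixed point of (1.1). For odd bounded $G$ with bounded continuous derivative and $a>0$, his theorem gives direct attraction when

$$m\le q_G\,\frac{n}{2\log n}.\tag{1.4}$$

The same formula was known for the Hebbian and clipped rules [3], [4].

Under (1.3) some errors are unavoidable, and the relevant question is that of *long term attraction*: does the dynamics bring a corrupted pattern close to the original? For this regime Sompolinsky [5] derived, by the replica method, that the nonlinearity acts like a static Gaussian noise added to Hebb's rule; see also [6]. This replacement is still used to analyze nonlinear learning rules [7]. It was derived as a statement about equilibrium. A basin of attraction, however, depends on the individual potentials $(W\sigma)_i$ along trajectories of unbounded length, started from exponentially many cues. A free energy does not record these.

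For Hebb's rule the rigorous theory includes energy barriers [8], error correction [9], bounds on the residual error [10], [11], and recently the free energy [12]. For nonlinear functions of inner products, Gaussian equivalence has been proved for the spectrum and the spectral norm [13], [14], and for training with random features [15], [16]; its limits are studied in [17]. Universality theorems for iterative algorithms, such as [18] and [19], follow a fixed number of steps from a starting point that does not depend on the matrix. We know of no earlier work that compares the basins of attraction of (1.2) with those of a linear network.

We make this comparison. Let $g_{ij}=g_{ji}$ be independent standard normal variables, independent of the patterns, and set

$$\tilde w_{ij}:=\frac an\sum_{r=1}^m\xi_i^{(r)}\xi_j^{(r)}+\frac{c_m}{n}\,\pi_i\pi_j+\frac{b\sqrt m}{n}\,g_{ij},\qquad i\neq j.\tag{1.5}$$

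Here

$$\pi_i:=\prod_{r=1}^m\xi_i^{(r)},\qquad c_m:=\sqrt m\;E\Big(G\Big(\frac{z_1+\dots+z_m}{\sqrt m}\Big)z_1\cdots z_m\Big),$$

with independent fair signs $z_r$. We call $\pi$ the *parity pattern*. Without it, (1.5) is Sompolinsky's network.

Our main result (Theorem 1) is that $W$ and $\tilde W$ allow the same joint statistics for any fixed number of states and their potentials, with the same entropies. We deduce that they have the same margin of long term attraction, with no bound on time (Theorem 2). When $b>0$ they also have the same error after each fixed number of steps, both from a random cue and from the worst cue (Theorem 3).

If $G$ is absolutely continuous then $c_m\to0$, so for $a>0$ long term attraction depends on $G$ only through $q_G$. For discontinuous $G$ this can fail (Example 3). When $a>0$, the capacity for retrieval with a fraction $\delta$ of errors is

$$m=(1+o(1))\,q_G\,\frac{n}{2\log(1/\delta)},\tag{1.6}$$

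where $n\to\infty$ first and then $\delta\to0$ (Theorem 4). Formally, $\delta=1/n$ turns (1.6) into (1.4).

The proof replaces the synapses of one neuron at a time. Replacement arguments are classical for spin glasses with independent couplings [20]. Their combination with a uniform central limit theorem comes from [15] and [16]. Describing a matrix by the joint laws of vectors and their images is the point of view of [21]. We add three ingredients: a central limit theorem, proved by randomly halving the network, which needs no smoothness of the rule; a cavity estimate for the effect of one neuron on all other potentials; and a time reversal which reduces infinite trajectories to finite ones.

## 2 Preliminaries

The letter $C$ denotes constants independent of $n$, and "with high probability" means with probability tending to one. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $\|\cdot\|$ for the operator norm. For a matrix $A$ and $0<\eta\le1$ let

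$$[A]_\eta:=\frac1n\max\big\{u^{tr}Av:\ u,v\in[-1,1]^n,\ |v|_1\le\eta n\big\}\le\sqrt\eta\,\|A\|.$$

Let $d(\sigma)$ be the fraction of neurons at which $\sigma$ differs from $\xi^{(1)}$, and let $B_\rho:=\{\sigma:d(\sigma)\le\rho\}$. The *defect* of a transition is

$$D_W(\sigma,\sigma'):=\frac1n\sum_{i=1}^n\big(-\sigma'_i(W\sigma)_i\big)_+ .$$

It is the infimum of $|\theta|_1/n$ over the threshold vectors $\theta$ for which $\sigma'=\mathrm{Sgn}(W\sigma-\theta)$.

Fix $0<\delta<\rho\le1/2$. A sequence of states $\sigma(0),\sigma(1),\dots$ *fails* if $\sigma(0)\in B_\rho$ and no two consecutive states are both in $B_\delta$. The *margin of long term attraction* is

$$\mathcal E(W):=\min\Big\{\sup_{t\ge0}D_W(\sigma(t),\sigma(t+1)):\ (\sigma(t))_{t\geq0}\text{ fails}\Big\}.\tag{2.1}$$

Suppose $\mathcal E(W)>0$. Since $\delta<\rho$, every trajectory of (1.1) started in $B_\rho$ then has two consecutive states in $B_\delta$ at arbitrarily late times. Trajectories end in cycles of length at most two [22], so each of them eventually stays in $B_\delta$. We say that *long term attraction from $B_\rho$ to $B_\delta$ occurs* if $P(\mathcal E(W)>\varepsilon)\to1$ for some $\varepsilon>0$.

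Let $\mathcal E_T(W)$ be defined as in (2.1), for finite sequences $\sigma(0),\dots,\sigma(T)$.

**Lemma 1** *For every symmetric $W$ and every $T\ge1$,*

$$\mathcal E_T(W)\le\mathcal E(W)\le\mathcal E_T(W)+\frac{[W]_1}{2T}.$$

*Proof:* The first inequality is clear. Consider the classical Lyapunov function $\Lambda(\sigma):=|W\sigma|_1/n$, which lies between $0$ and $[W]_1$. We have $\sigma'^{\,tr}W\sigma/n=\Lambda(\sigma)-2D_W(\sigma,\sigma')$, and the left side is symmetric in $\sigma$ and $\sigma'$. Hence

$$D_W(\sigma',\sigma)=D_W(\sigma,\sigma')+\tfrac12\big(\Lambda(\sigma')-\Lambda(\sigma)\big).$$

Sum this identity along an optimal sequence for $\mathcal E_T$. For some $t<T$ we get $D_W(\sigma(t+1),\sigma(t))\le\mathcal E_T(W)+[W]_1/(2T)$. Follow the sequence up to time $t+1$, and then alternate forever between $\sigma(t)$ and $\sigma(t+1)$. This infinite sequence fails. $\square$

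We next describe the learning rules to which our method applies. Let $\Omega:=\{-1,+1\}^m$, with the uniform law and the coordinatewise product, and let $x_i:=(\xi_i^{(1)},\dots,\xi_i^{(m)})\in\Omega$. As in [6], we expand a function $H$ on $\Omega$ in Walsh functions:

$$H(z)=\sum_{J\subset\{1,\dots,m\}}\hat H(J)\prod_{r\in J}z_r,\qquad\lambda(H):=\max_J|\hat H(J)|.$$

We write $\mathbf H$ for the matrix with entries $H(x_ix_j)$ for $i\ne j$ and zero diagonal. A pair $(L,R)$ of real functions on $\Omega$, depending on $n$, is *admissible* if

- **(A1)** $\|L\|_4+\|R\|_4\le C$, $\ E(LR)=0$, and $\max_r\sum_{J\ni r}\big(\hat L(J)^2+\hat R(J)^2\big)\to0$;
- **(A2)** $\sqrt n\,\lambda(L)\le C$ and $E\|\mathbf L\|^2\le Cn$;
- **(A3)** $\sqrt n\,\lambda(R)\to0$.

Let $Z:=(g_{ij})$, with zero diagonal. The two networks associated with the pair are

$$W:=\frac{\mathbf L+\mathbf R}{\sqrt n},\qquad\tilde W:=\frac{\mathbf L+\beta Z}{\sqrt n},\qquad\beta:=\|R\|_2.\tag{2.2}$$

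We use two standard facts. First, $\|Z\|/\sqrt n\to2$ in $L^2$. Second, if $\Xi$ is a $k\times m$ matrix of independent fair signs, then with probability at least $1-2e^{-t}$

$$\|\Xi\Xi^{tr}-m\,\mathrm{Id}\|\le C\big(\sqrt{m(k+t)}+k+t\big),\tag{2.3}$$

where $C$ is absolute ([23], Theorem 4.6.1).

**Lemma 2** *Assume (1.3). There is an admissible pair for which the matrix $W$ of (2.2) equals (1.2), and the matrix $\tilde W$ of (2.2) differs from (1.5) by a matrix whose operator norm tends to zero in $L^2$. The sequence $c_m$ is bounded. It tends to zero if $G$ is absolutely continuous on bounded intervals, and $\limsup|c_m|\le|a|$ if $G$ is monotone.*

*Proof:* The function $G$ has polynomial growth and at most countably many discontinuities. The moments of $G(S_m)$ therefore converge to those of $G(N)$, and $a_m:=E(S_mG(S_m))\to a$.

Put $s_k:=(m-2k)/\sqrt m$ and $p_k:=\sqrt m\,2^{-m}\binom{m-1}k$, so that $p_k\le Ce^{-s_k^2/C}$. Averaging over $z_1$ first gives

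$$a_m=\sum_{k=0}^{m-1}p_k\big(G(s_k)-G(s_{k+1})\big),\qquad c_m=\sum_{k=0}^{m-1}(-1)^kp_k\big(G(s_k)-G(s_{k+1})\big).\tag{2.4}$$

Thus $c_m$ is bounded by (1.3), and $|c_m|\le|a_m|$ for monotone $G$. In the absolutely continuous case $c_m=\int G'\psi_m$, where $\psi_m=(-1)^kp_k$ on $(s_{k+1},s_k)$. The functions $\psi_m$ have a common Gaussian bound. Their integrals over intervals are $O(m^{-1/2})$, because $p_k$ is unimodal. Approximating $G'$ locally in $L^1$ by step functions gives $c_m\to0$.

Now let

$$F(z):=\sqrt{\frac mn}\Big(G\Big(\frac{\sum_rz_r}{\sqrt m}\Big)-EG(S_m)\Big),\qquad L(z):=\frac{a_m\sum_rz_r+c_m\prod_rz_r}{\sqrt n},\qquad R:=F-L.$$

Then $L$ consists of the Walsh terms of $F$ of degrees $1$ and $m$, and $R$ of those of degrees $2,\dots,m-1$.

Let $S_m'$ be obtained from $S_m$ by reversing one sign. Since $(S_m,S'_m)$ converges in law to $(N,N)$, we have $E(G(S_m)-G(S'_m))^2\to0$, that is, $\sum_{J\ni r}\hat F(J)^2\to0$. With the moment bounds this gives (A1). Condition (A2) follows from (2.3).

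The coefficient $\hat F(J)$ depends only on $|J|$. For $|J|=m-1$ the limit just proved gives $(m-1)\hat F(J)^2\to0$. For $2\le|J|\le m-2$, Parseval's identity gives $\hat F(J)^2\le C/\binom m2$. This proves (A3). Finally $a_m\to a$ and $\beta-b\sqrt{m/n}\to0$, which gives the comparison with (1.5). $\square$

**Lemma 3** *For an admissible pair and $A\in\{W,\tilde W\}$,*

$$E[A]_1^2\le C,\qquad\limsup_{n\to\infty}E[A]_\eta\le C\sqrt\eta\quad(0<\eta\leq1).$$

This is proved in the Appendix. By Lemma 2 it also holds for the matrices (1.2) and (1.5).

## 3 Dynamical Equivalence

Fix integers $p,k,\ell\ge1$, with $p\le m$. Give neuron $i$ the label $\zeta_i:=(\xi_i^{(1)},\dots,\xi_i^{(p)},\iota_i)$. The $\iota_i$ are i.i.d. signs with a fixed law, independent of everything else; they will describe random cues.

For a $k$-tuple of states $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^k)$, let $\sigma_i\in\{-1,+1\}^k$ list the values of neuron $i$, and let $h_i:=\sum_jw_{ij}\sigma_j\in\mathbb R^k$ list its potentials. An *observable* is an average

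$$M_W(\boldsymbol\sigma):=\frac1n\sum_{i=1}^n\phi(\zeta_i,\sigma_i,h_i)\in\mathbb R^\ell,$$

where $\phi$ is fixed and Lipschitz in its last argument. Overlaps, energies and defects are observables. For a fixed Lipschitz function $\Psi:\mathbb R^\ell\to\mathbb R$ put

$$\mathcal P(W):=\frac1n\log\sum_{\boldsymbol\sigma}\exp\big(n\Psi(M_W(\boldsymbol\sigma))\big).$$

**Theorem 1** *Let $W$ and $\tilde W$ be given by (1.2) and (1.5) under assumption (1.3), or by (2.2) for an admissible pair. Then:*

*(a) $E|\mathcal P(W)-\mathcal P(\tilde W)|\to0$.*

*(b) $E\big|\max_{\boldsymbol\sigma}\Psi(M_W(\boldsymbol\sigma))-\max_{\boldsymbol\sigma}\Psi(M_{\tilde W}(\boldsymbol\sigma))\big|\to0$.*

*(c) The Hausdorff distance between the ranges of $M_W$ and $M_{\tilde W}$ tends to zero in probability.*

We prove this in the Appendix, and turn here to its consequences.

**Theorem 2** *Under the assumptions of Theorem 1, for all fixed $0<\delta<\rho\le1/2$,*

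$$E\,|\mathcal E(W)-\mathcal E(\tilde W)|\longrightarrow0.$$

*Hence long term attraction from $B_\rho$ to $B_\delta$ occurs for $W$ if and only if it occurs for $\tilde W$. For (1.2) with $G$ absolutely continuous and $a>0$, whether it occurs along a given sequence $m(n)$ depends on $G$ only through $q_G$.*

*Proof:* Let $A\in\{W,\tilde W\}$. For a sequence $\sigma(0),\dots,\sigma(T)$ define the penalty

$$\mathrm{pen}:=\big(d(\sigma(0))-\rho\big)_++\sum_{t<T}\big(\delta-\max\{d(\sigma(t)),d(\sigma(t+1))\}\big)_+ ,$$

and let

$$\mathcal E_{T,K}(A):=\min\Big(\max_{t<T}D_A(\sigma(t),\sigma(t+1))+K\,\mathrm{pen}\Big),$$

where the minimum is over all sequences. By Theorem 1(b), $E|\mathcal E_{T,K}(W)-\mathcal E_{T,K}(\tilde W)|\to0$. Failing sequences have penalty zero, so $\mathcal E_{T,K}(A)\le\mathcal E_T(A)\le[A]_1$.

Suppose $[A]_1\le\eta K/2$. A minimizer for $\mathcal E_{T,K}(A)$ then has penalty at most $\eta/2$. Move each of its states with $\delta-\eta/2\le d\le\delta$ just outside $B_\delta$. If $\sigma(0)\notin B_\rho$, move it just inside $B_\rho$. For large $n$ this changes at most $\eta n$ neurons in each state and produces a failing sequence.

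Changing the first argument of a defect in this way alters it by at most $2[A]_\eta$. Changing the second alters it by at most $[A]_\eta$. If instead $[A]_1>\eta K/2$, then $\mathcal E_T(A)\le2[A]_1^2/(\eta K)$. In both cases Lemma 1 gives

$$0\le\mathcal E(A)-\mathcal E_{T,K}(A)\le\frac{[A]_1}{2T}+3[A]_\eta+\frac{2[A]_1^2}{\eta K}.$$

By Lemma 3, the upper limit of the expectation of the right side is arbitrarily small when $T$ is large, $\eta$ is small, and then $K$ is large. This proves the convergence.

For the last assertion, note that $|\mathcal E(A)-\mathcal E(A')|\le\|A-A'\|$ and that $\mathcal E$ is positively homogeneous. Since $c_m\to0$, the parity term can be dropped. What remains of $\tilde W/a$ depends on $G$ only through $b/a=(1/q_G-1)^{1/2}$. $\square$

The next result concerns the unperturbed dynamics (1.1).

**Theorem 3** *Assume (1.3) and $b>0$, and let $W,\tilde W$ be given by (1.2) and (1.5). Fix $t\ge1$ and $0\le\rho\le1/2$. Let $\sigma^*$ be obtained from $\xi^{(1)}$ by reversing each sign independently with probability $\rho$. Then, in probability,*

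$$d(\mathsf T_W^t\sigma^*)-d(\mathsf T_{\tilde W}^t\sigma^*)\to0,\qquad\max_{\sigma\in B_\rho}d(\mathsf T^t_W\sigma)-\max_{\sigma\in B_\rho}d(\mathsf T^t_{\tilde W}\sigma)\to0.$$

*Proof:* We first show that for each $\eta\in(0,1/4)$ there is $\varepsilon>0$ such that, for $A\in\{W,\tilde W\}$, with high probability

$$\#\{i:|(A\sigma)_i|\le\varepsilon\}\le\eta n\quad\text{for every }\sigma.\tag{3.1}$$

Fix $\sigma$ and a set $I$ of $\lceil\eta n\rceil$ neurons. Condition on everything except the $g_{ij}$ with $i\in I$ and $j\notin I$. The potentials $(\tilde W\sigma)_i$, $i\in I$, are then independent normal variables with variances bounded below. They all lie in $[-\varepsilon,\varepsilon]$ with probability at most $(C\varepsilon)^{\eta n}$. There are at most $4^n$ choices of $(\sigma,I)$, so (3.1) holds for $\tilde W$ when $\varepsilon$ is small.

Apply Theorem 1(b) to a Lipschitz function lying between the indicators of $[-\varepsilon/2,\varepsilon/2]$ and $[-\varepsilon,\varepsilon]$. This gives (3.1) for $W$ with $2\eta$ and $\varepsilon/2$, which suffices since $\eta$ is arbitrary.

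Now suppose that $\sigma$ and $\hat\sigma$ differ in at most $\eta'n$ places and that $D_A(\sigma,\sigma')\le\eta'$. Then $D_A(\hat\sigma,\sigma')\le\eta'+2[A]_{\eta'}$. By (3.1), the fraction of neurons at which $\sigma'$ differs from $\mathsf T_A\hat\sigma$ is at most

$$\eta+\big(\eta'+2[A]_{\eta'}\big)/\varepsilon.$$

Write $o(1)$ for quantities tending to zero in probability. By Lemma 3 and induction, a sequence with defects $o(1)$ which starts within $o(n)$ of a state stays, for $t$ steps, within $o(n)$ of the exact trajectory of that state.

Take $k=t+1$ and $\sigma_i^*=\iota_i\xi_i^{(1)}$. Let the observable list the $t$ defects, $d(\sigma(0))$, $d(\sigma(t))$, and the normalized distance from $\sigma(0)$ to $\sigma^*$. By Theorem 1(c), every exact trajectory of one network is matched by a sequence for the other network with the same observable up to $o(1)$. If the trajectory starts at $\sigma^*$, the matching sequence starts within $o(n)$ of $\sigma^*$. If it starts in $B_\rho$, the matching sequence starts within $o(n)$ of a state of $B_\rho$. The preceding paragraph now gives both assertions. $\square$

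We now determine the capacity. When $a>0$, Lemma 2 provides a constant $\Gamma$ with $|c_m|\le\Gamma a$ for large $m$. The value $\Gamma=2$ works for every monotone or absolutely continuous $G$.

**Theorem 4** *Let $W$ be given by (1.2). Assume (1.3), $a>0$, and $|c_m|\le\Gamma a$ for large $m$. There is $\rho_0=\rho_0(\Gamma)>0$, and for every $\eta\in(0,1)$ there is $\delta_0=\delta_0(\Gamma,\eta)\in(0,\rho_0)$, such that the following holds for each fixed $0<\delta\le\delta_0$.*

*(a) If $\alpha\le(1-\eta)\,q_G/(2\log(1/\delta))$, then long term attraction from $B_{\rho_0}$ to $B_\delta$ occurs.*

*(b) If $\alpha\ge(1+\eta)\,q_G/(2\log(1/\delta))$, then with high probability $\mathsf T_W$ maps every state of $B_\delta$ outside $B_\delta$. In particular $B_\delta$ contains no fixed point, and $\mathcal E(W)=0$.*

*Proof:* We analyze $A:=\tilde W/a$ by a contraction argument in the spirit of [9]. Write $\xi=\xi^{(1)}$, and let $\Xi$ have columns $\xi^{(2)},\dots,\xi^{(m)}$. Then $A=\xi\xi^{tr}/n+V$, with

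$$V=\frac{\Xi\Xi^{tr}-m\,\mathrm{Id}}n+\frac{c_m}{an}(\pi\pi^{tr}-\mathrm{Id})+\frac{b\sqrt m}{an}Z.$$

Put $s^2:=\alpha/q_G=\alpha+\alpha b^2/a^2$ and $u_i:=\xi_i(V\xi)_i$. For a state $\sigma$, the vector $e:=(\xi-\sigma)/2$ is supported on the errors of $\sigma$, and

$$\xi_i(A\sigma)_i=1-2d(\sigma)+u_i-2\xi_i(Ve)_i.\tag{3.2}$$

The empirical law of the $u_i$ converges in probability to that of $sN$. To see this, condition on $x_3,\dots,x_n$ and put $o_r:=n^{-1}\sum_{j\ge3}\xi_j^{(r)}\xi_j$ for $r\ge2$. In probability, $\sum_ro_r^2\to\alpha$ and $\max_r|o_r|\to0$. The parity term and the synapse between neurons $1$ and $2$ contribute $o(1)$ to $u_1$ and $u_2$. Apart from $o(1)$ terms, $u_1$ and $u_2$ are conditionally independent, and each is a sum $\sum_r\pm o_r$ plus an independent normal variable. So $(u_1,u_2)$ converges in law to two independent copies of $sN$. The claim follows by exchangeability.

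Next fix $x\in(0,1]$. Apply (2.3) with $t=2xn\log(e/x)$ and take a union bound over sets of rows. With high probability, all principal submatrices of $V$ of size at most $xn$ have norm at most

$$C_0\big(s+x\log(e/x)+\Gamma x\big),\tag{3.3}$$

where $C_0$ is absolute. Below, $Q(y):=P(N>y)$.

(a) For $0<\theta\le1/2$ choose $x_\theta\in(0,\theta/8]$ so that (3.3) with $x=2x_\theta$ is at most $\theta/32$ for all small $s$. Let $\sigma$ have error set $I$ with $|I|\le x_\theta n$, and let $J:=\{i:|(Ve)_i|>\theta/8\}$. Every $J'\subset J$ with $|J'|\le|I|$ satisfies

$$|J'|(\theta/8)^2\le(\theta/32)^2|I|.$$

It follows that $|J|\le|I|/4$.

By (3.2), $\xi_i(A\sigma)_i\ge\theta/2$ unless $i\in J$ or $u_i\le-1+\theta$. Put $Q_\theta:=Q((1-\theta)/s)$. Whenever $d(\sigma)\le x_\theta$ and $D_A(\sigma,\sigma')\le\varepsilon$, we get

$$d(\sigma')\le\frac{d(\sigma)}4+Q_\theta+\frac{2\varepsilon}\theta+o(1)\le\frac{d(\sigma)}4+2Q_\theta,$$

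provided $\varepsilon\le\theta Q_\theta/4$. With high probability this holds for all such pairs at once. For small $s$ we have $4Q_\theta\le x_\theta$. A sequence with defects at most $\varepsilon$ which enters $B_{x_\theta}$ then remains there, and eventually remains in $B_{3Q_\theta}$.

Set $\rho_0:=x_{1/2}$. We use this conclusion first with $\theta=1/2$ and then with $\theta=\eta/2$. This is possible because $3Q_{1/2}\le x_{\eta/2}$ for small $s$, and $s$ is small when $\delta$ is. Moreover

$$3Q_{\eta/2}\le3\,\delta^{(1-\eta/2)^2/(1-\eta)}\le\delta$$

for small $\delta$. Thus $\mathcal E(A)>\varepsilon$ with high probability for some $\varepsilon>0$, and Theorem 2 gives (a).

(b) Choose $\theta>0$ with $(1+2\theta)^2<1+\eta$, and let $\sigma,\sigma'\in B_{2\delta}$. By (3.3) with $x=1$, at most $C_1\delta n$ neurons have $2|(Ve)_i|>\theta(1+s)$, where $C_1$ depends only on $\Gamma$ and $\theta$. The fraction of neurons with $u_i\le-1-2\theta(1+s)$ tends to

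$$Q\Big(\frac{1+2\theta}s+2\theta\Big)\ge Q\Big((1+2\theta)\sqrt{\frac{2\log(1/\delta)}{1+\eta}}+2\theta\Big),$$

which exceeds $(C_1+4)\delta$ for small $\delta$. By (3.2), at least $\delta n$ neurons have both $\sigma'_i=\xi_i$ and $\xi_i(A\sigma)_i\le-\theta$. Hence $D_A(\sigma,\sigma')\ge\theta\delta$. With high probability, therefore,

$$\min_{\sigma,\sigma'}\Big(D_{\tilde W}(\sigma,\sigma')+(d(\sigma)-\delta)_++(d(\sigma')-\delta)_+\Big)\ge\min(a\theta\delta,\delta),$$

where the minimum is over all pairs of states. By Theorem 1(b) the same minimum for $W$ is positive with high probability. This proves (b). $\square$

For Hebb's rule, results of the type of Theorem 4 go back to [8]–[11].

**Example 1** Let $\mathcal N_W(\varepsilon)$ be the number of states with $D_W(\sigma,\sigma)\le\varepsilon$. These are the approximate fixed points, including the spurious ones. For $\varepsilon<\varepsilon'$ apply Theorem 1(a) with $\Psi(y)=-(y-\varepsilon)_+/(\varepsilon'-\varepsilon)$. With high probability,

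$$\mathcal N_W(\varepsilon)\le e^{o(n)}\big(\mathcal N_{\tilde W}(\varepsilon')+(2/e)^n\big),$$

and the same holds with the networks exchanged. Part (a) also covers the equilibrium free energy, for which $\phi=\sigma h$.

**Example 2** For the clipped rule and odd $m$, (2.4) gives $c_m=(-1)^{(m-1)/2}a_m$. The parity pattern thus has the full strength of a stored pattern, with a sign that depends on $m$ modulo $4$. This identity for the Walsh coefficients of the majority function is classical ([24], Section 5.3).

Let $m\equiv3\pmod 4$. Then $E(\pi^{tr}W\pi)/n\to-a$. If the parity term is deleted from (1.5), the smallest eigenvalue is at least $-a\alpha-2b\sqrt\alpha-o(1)$. For small $\alpha$, Theorem 1(b) would therefore be false without that term.

**Example 3** Let $G(x)=x+K\,1_{\{0\}}(x)$, so that $a=1$, $b=0$ and $q_G=1$. For odd $m$ this is Hebb's rule. For even $m$ we have $|c_m|\to K\sqrt{2/\pi}$.

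Fix $\alpha$ and $\delta<\rho\le1/4$, and let $m$ be even. With high probability the Hebbian matrix has norm at most a constant depending on $\alpha$. So if $K$ is large, $\mathsf T_{\tilde W}$ sends every state with $|\pi^{tr}\sigma|\ge\rho n$ to within $n/8$ of $\pi$ or of $-\pi$, and the image again satisfies this inequality. Since $\pi^{tr}\xi^{(1)}=o(n)$, the ball $B_\rho$ contains such a state, and its trajectory fails. By Theorem 2, long term attraction does not occur for $W$. Changing $G$ at a single point can thus destroy long term attraction from a given ball without changing $q_G$.

**Remark 1** In the critical case $a=0$ singled out in [2], an absolutely continuous $G$ gives a network equivalent to $b\sqrt m\,Z/n$. This is a spin glass independent of the patterns.

**Remark 2** By Lemma 1, a positive margin forces every trajectory from $B_\rho$ to reach $B_\delta$ within $1+[W]_1/(2\mathcal E(W))$ steps. If the margin tends to zero, Theorem 2 does not decide whether the unperturbed dynamics might still retrieve the pattern after a diverging number of steps. We also do not compute the critical load at a fixed value of $\delta$.

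## 4 Appendix

The quantities in Theorem 1 are Lipschitz functions of the matrix for the operator norm. By Lemma 2 it is therefore enough to treat (2.2).

Let $x$ be uniform on $\Omega$ and independent of everything else, and let $E_x$ denote the average over $x$. Put

$$Y_v^H(x):=\frac1{\sqrt n}\sum_{j=1}^nv_jH(xx_j),\qquad(f*H)(z):=E_x\big(f(x)H(xz)\big).$$

Convolution multiplies Walsh coefficients, so $\|f*H\|_2\le\lambda(H)\|f\|_2$.

### Proof of Lemma 3

Let $\epsilon_j$ be independent fair signs. For a bounded class of real functions $f$ on $\Omega$, the symmetrization and contraction inequalities ([25], Lemma 6.3 and Theorem 4.12) give

$$\Big\|\sup_f\sum_j|f(x_j)|\Big\|_{L^2}\le n\sup_fE|f|+4\Big\|\sup_f\Big|\sum_j\epsilon_jf(x_j)\Big|\Big\|_{L^2}.\tag{4.1}$$

By duality, $\sqrt n\sup_{v\in[-1,1]^n}E_x|Y_v^H|=\sup_{|f|\le1}\sum_j|(f*H)(x_j)|$. For this class the last supremum in (4.1) equals $E_x|\sum_j\epsilon_jH(xx_j)|$. Hence

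$$\Big\|\sup_{v\in[-1,1]^n}E_x|Y^H_v|\Big\|_{L^2}\le\sqrt n\,\lambda(H)+4\|H\|_2.\tag{4.2}$$

The matrix $\mathbf H$ is four times the average of its restrictions to $I\times I^c$ over all sets of neurons $I$. Each restriction has the law of the corresponding restriction of $(H(x_i'x_j))_{i,j}$, where $(x'_i)$ is an independent copy of $(x_i)$. Apply (4.1) to $\sum_i|Y^H_v(x'_i)|$, conditionally on $(x_j)$. Bound its last term by the Cauchy–Schwarz inequality, using $|v|^2\le|v|_1\le\eta n$. We obtain

$$\big\|[\mathbf H/\sqrt n]_\eta\big\|_{L^2}\le4\Big\|\sup_{v\in[-1,1]^n,\ |v|_1\le\eta n}E_x|Y_v^H|\Big\|_{L^2}+16\sqrt\eta\,\|H\|_2.\tag{4.3}$$

Now $E_x(H(xx_i)H(xx_j))=(H*H)(x_ix_j)$. Let $\omega_H$ be the norm $[\,\cdot\,]_1$ of the matrix associated with $H*H$. For $v\in[-1,1]^n$,

$$E_x(Y_v^H)^2\le\|H\|_2^2\frac{|v|^2}n+\omega_H\le\|H\|_2^2+\omega_H=:\mu_H^2.\tag{4.4}$$

Applying (4.2) and (4.3) to $H*H$ gives

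$$\|\omega_H\|_{L^2}\le C\big(n\lambda(H)^2+\sqrt n\,\lambda(H)\|H\|_2\big).$$

By (A2) and (A3), $E\mu_L^2+E\mu_R^2\le C$ and $E\omega_R\to0$. Inserting (4.4) in (4.3) shows that $\|[\mathbf R/\sqrt n]_\eta\|_{L^2}\le C\sqrt\eta+o(1)$. The matrices $\mathbf L$ and $Z$ are controlled by their operator norms. $\square$

We also record a law of large numbers. Let $H$ be one of $L^2$, $LR$ and $R^2$. If $r\in J$, then $|\hat H(J)|$ is at most the mean absolute change of $H$ when $z_r$ is reversed. This tends to zero uniformly in $r$, by (A1) and the Cauchy–Schwarz inequality. So $\lambda(H-EH)\to0$, and (4.2) gives

$$E\sup_{v\in[-1,1]^n}E_x\Big|\frac1n\sum_jv_j\big(H(xx_j)-EH\big)\Big|\longrightarrow0.\tag{4.5}$$

### A uniform central limit theorem

**Lemma 4** *Let $(L,R)$ be admissible, let $K$ be fixed, and let $\chi:\Omega\to[-1,1]$ be deterministic. Then*

$$E\sup_{u,v\in[-K,K]^n}\Big|E_x\Big(\chi\,e^{iY_u^L}\big(e^{iY_v^R}-e^{-\beta^2|v|^2/2n}\big)\Big)\Big|\longrightarrow0.$$

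*Proof:* We first show that two complementary parts of the network are almost uncorrelated, uniformly in the coefficients. For a set of neurons $I$, let $u_I$ be $u$ with its entries outside $I$ set to zero. Define

$$f_{u,v}:=\chi\exp\big(iY^L_{u_I}+iY^R_{v_I}\big),\qquad z_j(f):=\sqrt n\,|(f*R)(x_j)|,$$

$$\Theta_I:=\sup_{u,v\in[-2K,2K]^n}\frac1n\sum_{j\notin I}z_j(f_{u,v}).$$

We claim that

$$\max_IE\,\Theta_I\to0.\tag{4.6}$$

For every complex $f$ and every set of neurons $I'$, (4.4) applied to the real and imaginary parts gives

$$\frac1n\sum_{j\in I'}z_j(f)\le2\|f\|_2\big(\beta^2|I'|/n+\omega_R\big)^{1/2}.\tag{4.7}$$

Fix $\eta>0$, and take a grid of mesh $\eta$ for $(u,v)$, with at most $(4K/\eta+1)^{2n}$ points. Moving to a nearest grid point changes $f_{u,v}$ by at most $\eta(\mu_L+\mu_R)$ in $L^2(\Omega)$.

Condition on $(x_j)_{j\in I}$. At a grid point, the $z_j$ with $j\notin I$ are then independent, with second moments at most $\kappa^2:=n\lambda(R)^2$. For large $n$, the probability that at least $\eta n$ of them exceed $\eta$ is at most $2^n(\kappa/\eta)^{2\eta n}$. Since $\kappa\to0$, with high probability this happens at no grid point.

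On that event, use (4.7) both for the exceptional indices and for the grid error. This gives

$$\Theta_I\le\eta+2(\beta^2\eta+\omega_R)^{1/2}+2\eta(\mu_L+\mu_R)\mu_R.$$

In all cases $\Theta_I\le2\mu_R$, which is bounded in $L^2$. Letting $n\to\infty$ and then $\eta\to0$ proves (4.6).

We now choose $I$ uniformly at random, which will turn (4.6) into Stein's equation for the normal law. For $u,v\in[-K,K]^n$ and $t\in[0,1]$ put

$$r_j:=\frac{v_jR(xx_j)}{\sqrt n},\qquad\gamma_j:=\frac{u_jL(xx_j)}{\sqrt n}+tr_j,\qquad\mathcal Q:=E_I\Big(2\exp\Big(2i\sum_{j\in I}\gamma_j\Big)\sum_{j\notin I}r_j\Big).$$

On the one hand, $|E_x(\chi\mathcal Q)|\le2K\,E_I\Theta_I$. On the other hand, the average over $I$ can be computed. When all $|\gamma_j|\le1$,

$$\mathcal Q=e^{i\sum_j\gamma_j}\Big(\prod_j\cos\gamma_j\Big)\Big(Y_v^R-i\sum_jr_j\tan\gamma_j\Big).$$

Set $\tau^2:=\beta^2|v|^2/n$ and $\varsigma^2:=\|L\|_2^2|u|^2/n+t^2\tau^2$, both of which are bounded. We compare $\mathcal Q$ with

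$$\mathcal Q_0:=e^{i\sum_j\gamma_j}\,e^{-\varsigma^2/2}\,\big(Y_v^R-it\tau^2\big).$$

Let

$$\nu:=\frac1{n^2}\sum_j(L^4+R^4)(xx_j)+\Big|\sum_j\gamma_j^2-\varsigma^2\Big|+\Big|\sum_jr_j\gamma_j-t\tau^2\Big|.$$

By (A1) and (4.5), $E\sup_{u,v,t}E_x\nu\to0$. If $\nu\le\eta$ with $\eta$ small, then all $|\gamma_j|\le1$, and Taylor's formula gives $|\mathcal Q-\mathcal Q_0|\le C\eta(1+|Y_v^R|)$. Both $\mathcal Q$ and $\mathcal Q_0$ have norm at most $C(1+\mu_R)$ in $L^2(\Omega)$. Therefore

$$E_x|\mathcal Q-\mathcal Q_0|\le C(1+\mu_R)\big(\eta+(E_x\nu/\eta)^{1/2}\big).$$

Together with (4.6), this yields $E\sup_{u,v,t}|E_x(\chi\mathcal Q_0)|\to0$.

Finally let $\Phi(t):=E_x\big(\chi\exp(iY_u^L+itY_v^R)\big)$. Then

$$E_x(\chi\mathcal Q_0)=-i\,e^{-\varsigma^2/2}\big(\Phi'(t)+t\tau^2\Phi(t)\big).$$

So the derivative of $e^{t^2\tau^2/2}\Phi(t)$ is uniformly small. Integration over $[0,1]$ proves the lemma. $\square$

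### Proof of Theorem 1

Part (b) follows from (a): replace $\Psi$ by $K\Psi$ and divide by $K$, which gives the maximum up to an error of $k\log2/K$. For (c), both ranges lie in a ball whose radius is bounded in probability, by Lemma 3. Apply (b) to $\Psi=-|\cdot-z|$, with $z$ in a fine finite net of a large ball. It remains to prove (a).

**Intermediate networks.** Let $\Pi_l$ be the projection on the coordinates larger than $l$, and put

$$W^l:=\tilde W+\Pi_l(W-\tilde W)\Pi_l.$$

Then $W^0=W$, $W^n=\tilde W$, and $[W^l]_\eta\le[W]_\eta+2[\tilde W]_\eta$. For symmetric $A$ let

$$\mathcal T_K(A):=\sup_{v\in[-1,1]^n}\frac1n\sum_i\big(|(Av)_i|-K\big)_+ .$$

At most $n[A]_1/K$ terms of the sum are nonzero, so $\mathcal T_K(A)\le[A]_\eta+[A]_1^2/(\eta K)$. By Lemma 3,

$$\lim_{K\to\infty}\limsup_{n\to\infty}\max_lE\,\mathcal T_K(W^l)=0.\tag{4.8}$$

Truncating the potentials at $\pm K$ changes an observable by at most $C\mathcal T_K$. After truncation and mollification, we may assume that $\phi$ and its first three derivatives are bounded, and that the first two derivatives of $\Psi$ are bounded.

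**Removing one neuron.** Fix $l$, and let $A$ be $W^{l-1}$ or $W^l$. Deleting neuron $l$ from either matrix leaves the same network. This smaller network is independent of $x_l$, $\iota_l$ and $(g_{lj})_j$, and we write $E_l$ for the average over these variables.

Let $h_j^-$ be the potentials of the smaller network, and let $M^-:=n^{-1}\sum_{j\ne l}\phi(\zeta_j,\sigma_j,h_j^-)$. Denote by $\langle\cdot\rangle$ and $\langle\cdot\rangle_-$ the averages over all $\boldsymbol\sigma$ with weights proportional to $e^{n\Psi(M_A)}$ and $e^{n\Psi(M^-)}$. Put

$$X:=n\Psi(M_A)-n\Psi(M^-),\qquad U(A):=\log\langle e^X\rangle_- .$$

Then

$$n\mathcal P(W^{l-1})-n\mathcal P(W^l)=U(W^{l-1})-U(W^l).\tag{4.9}$$

If $y$ is row $l$ of $A$, then $\Delta:=n(M_A-M^-)$ is given by

$$\Delta=\phi\Big(\zeta_l,\sigma_l,\sum_jy_j\sigma_j\Big)+\sum_{j\ne l}\Big(\phi(\zeta_j,\sigma_j,h_j^-+y_j\sigma_l)-\phi(\zeta_j,\sigma_j,h_j^-)\Big).\tag{4.10}$$

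Taylor's formula gives

$$|X|\le C|\Delta|\le C\Big(1+|y|^2+\sum_{e=1}^{k\ell}|y\cdot v^e|\Big),\tag{4.11}$$

where the vectors $v^e\in[-1,1]^n$ list the rescaled partial derivatives of $\phi$. We may evaluate these derivatives either at the potentials $h_j^-$ or at the potentials $h_j$. We use both choices.

With the first choice the $v^e$ do not depend on $y$. Since $E|y|^4\le C$, (4.4) gives $E\langle X^2\rangle_-\le C$.

With the second choice $y\cdot v^e=(Av^e)_l$, and the definition of $v^e$ treats all neurons alike. Neuron $l$ belongs to an exchangeable class of $n'$ neurons, where $n'=n-l+1$ for $W^{l-1}$ and $n'=l$ for $W^l$. Averaging over this class gives, for large $K$,

$$E\langle(X-K)_+\rangle\le C\frac n{n'}E\,\mathcal T_{K/C}(A)+\frac CK.$$

Let $X^K$ be $X$ truncated at $\pm K$. Put $U^K:=\log\langle e^{X^K}\rangle_-$ and $\bar U:=\log\langle e^{\min(X,K)}\rangle_-$. By Jensen's inequality,

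$$0\le U-\bar U=-\log\langle e^{-(X-K)_+}\rangle\le\langle(X-K)_+\rangle,$$

$$0\le U^K-\bar U\le\log\big(1+e^{\langle|X|\rangle_--K}\big).$$

The last expression has expectation at most $C/K$, because $E\langle X^2\rangle_-\le C$. Consequently

$$E|U-U^K|\le C\frac n{n'}E\,\mathcal T_{K/C}(A)+\frac CK.\tag{4.12}$$

**Comparing the two rows.** Let $y$ and $y'$ be row $l$ of $W^{l-1}$ and of $W^l$. We use Lemma 4 with $x=x_l$, replacing $x_l$ in the list $x_1,\dots,x_n$ by an independent copy with coefficient zero. Write $v=v_<+v_>$ for the parts of $v$ before and after $l$. For a function $\chi$ of the first $p$ coordinates of $x_l$,

$$E_l(\chi e^{iy\cdot v})=e^{-\beta^2|v_<|^2/2n}E_x\big(\chi e^{iY_v^L+iY^R_{v_>}}\big),\qquad E_l(\chi e^{iy'\cdot v})=e^{-\beta^2|v|^2/2n}E_x\big(\chi e^{iY_v^L}\big).$$

By Lemma 4 the difference is small, uniformly in $l$ and in vectors $v$ with bounded entries.

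Fix $q$ and $K'$. For $v^1,\dots,v^q\in[-K',K']^n$, consider the laws under $E_l$ of

$$(\zeta_l,\ y\cdot v^1,\dots,y\cdot v^q)\qquad\text{and}\qquad(\zeta_l,\ y'\cdot v^1,\dots,y'\cdot v^q).\tag{4.13}$$

Their characteristic functions are uniformly close on compact sets. Their second moments are at most $C(1+\mu_L^2+\mu_R^2)$, which is bounded in probability. The laws with a given bound on the second moment form a weakly compact set. On such a set, closeness of characteristic functions on large compact sets implies closeness in the bounded Lipschitz distance, uniformly. Hence the supremum over $v^1,\dots,v^q$ of the bounded Lipschitz distance between the laws (4.13) tends to zero in expectation, uniformly in $l$.

Now expand each difference in (4.10) to second order at $h_j^-$, and expand $\Psi$ to first order at $M^-$. For either row,

$$X=\nabla\Psi(M^-)\cdot\phi\Big(\zeta_l,\sigma_l,\sum_jy_j\sigma_j\Big)+y\cdot v+\sum_jv'_jy_j^2+O\Big(\sum_j|y_j|^3+\frac{|\Delta|^2}n\Big).$$

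The vectors $v$ and $v'$ have bounded entries, and depend only on $\boldsymbol\sigma$ and on the smaller network. Let $X_0$ be obtained by dropping the remainder and replacing each $y_j^2$ by its mean $(\|L\|_2^2+\beta^2)/n$. This mean is the same for both rows.

We claim that, uniformly in $l$,

$$E\sup_{\boldsymbol\sigma}E_l\min(1,|X-X_0|)\to0.$$

Indeed, in $\sum_jv_j'y_j^2$ the terms without Gaussian variables are covered by (4.5), and the others have conditional variance $O(1/n)$. Also $E\sum_j|y_j|^3=O(n^{-1/2})$. Finally, $\min(1,|\Delta|^2/n)\le|\Delta|/\sqrt n$, which is controlled by (4.11) and (4.4).

For a fixed integer $r$,

$$E_l\langle e^{X^K}\rangle_-^r=\Big\langle E_l\prod_{s=1}^r e^{X^K(\boldsymbol\sigma_s)}\Big\rangle_- ,$$

where $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_r$ are independent samples from $\langle\cdot\rangle_-$. By the claim we may replace $X$ by $X_0$. The product then becomes a bounded Lipschitz function of a vector of the form (4.13), with $q=r(k+1)$. This function is the same for the two rows.

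Thus each moment of $\langle e^{X^K}\rangle_-$ is asymptotically the same for $W^{l-1}$ and $W^l$. Approximating the logarithm by polynomials on $[e^{-K},e^K]$, we conclude that for fixed $K$

$$\max_l\big|E\,U^K(W^{l-1})-E\,U^K(W^l)\big|\to0.\tag{4.14}$$

**Equality of the means.** Fix $\eta\in(0,1/2)$ and sum (4.9) over $\eta n\le l\le(1-\eta)n$. In this range $n'\ge\eta n$. By (4.8), (4.12) and (4.14), the expectation of the sum is $o(n)$.

For the two remaining ranges, note that $|l-l'|\le2\eta n$ implies

$$|\mathcal P(W^l)-\mathcal P(W^{l'})|\le C\,[W^l-W^{l'}]_1\le C\,[W-\tilde W]_{2\eta}.$$

By Lemma 3 the right side has expectation at most $C\sqrt\eta+o(1)$. Letting $\eta\to0$ gives $E\mathcal P(W)-E\mathcal P(\tilde W)\to0$.

**Concentration.** Let $A$ be $W$ or $\tilde W$, and let $U_l$ be the variable $U$ obtained by removing neuron $l$. All neurons are now exchangeable, so (4.12) holds for every $U_l$ with $n'=n$.

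Reveal the independent blocks $(x_l,\iota_l,(g_{lj})_{j<l})$ in order, and let $\mathcal F_l$ be the resulting filtration. The variable $n\mathcal P(A)-U_l$ does not depend on block $l$. The martingale increments of $n\mathcal P(A)$ are therefore $E(U_l|\mathcal F_l)-E(U_l|\mathcal F_{l-1})$. If $U_l$ is replaced by $U_l^K$, these increments are orthogonal and bounded by $2K$. Hence

$$E|\mathcal P(A)-E\mathcal P(A)|\le\frac{2K}{\sqrt n}+2\max_lE|U_l-U_l^K|.$$

By (4.8) and (4.12), the right side tends to zero when $n\to\infty$ and then $K\to\infty$. Together with the equality of the means, this proves (a). $\square$
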